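# Optimal Recovery of Planted Partitions in Power Law Random Graphs of Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a partition into five or more classes is planted in a sparse Erdős–Rényi graph, there are densities at which efficient algorithms are believed to classify fewer vertices correctly than exhaustive search. We show that a power law degree distribution can remove this gap at all densities, even when the degrees have finite variance, so that there is a detection threshold. For any number of classes, and for the symmetric as well as almost every other positive connection matrix, there is $\tau_0>3$ such that for all exponents $3<\tau<\tau_0$ a polynomial time algorithm attains the information-theoretically optimal accuracy. Its only input is the graph. For the symmetric model with $k\ge5$ classes and weak interaction, we determine the exact exponent $\tau_k\in(3,4)$ at which the underlying uniqueness theorem for belief propagation breaks down.

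**Key words.** random graphs, planted partitions, power laws, belief propagation, Fisher information

**AMS subject classifications.** 05C80, 60J80, 68Q87

## 1. Introduction

Coja-Oghlan and Lanka [6] proved that a planted partition can be found in a sparse random graph with heavy-tailed degrees, by an algorithm that sees nothing but the graph. They require the average degree $\bar d$ to exceed a large constant, and they misclassify an $O(\bar d^{-0.97})$ fraction of the vertices. In a sparse graph some constant fraction of errors is unavoidable. This leaves the question of what the smallest possible fraction is, and whether an efficient algorithm achieves it.

For graphs of Erdős–Rényi type, the expected answer to the second question is negative. Belief propagation is conjectured to be the best efficient method [8], and with five or more classes it can be trapped at a poor fixed point. Similar traps are predicted even in some models where efficient algorithms reach the detection threshold [27]. Optimal accuracy is therefore a stronger requirement than an optimal threshold.

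In [6, 7] the upper tail of the degree distribution is an obstacle, to be normalized away. We show that it can be what makes the problem tractable. Under a power law, weakening all messages has the same effect as moving the lower end of the degree distribution. If messages are compared by their Fisher information, this scaling makes belief propagation concave in a suitable sense, and the traps disappear.

### 1.1. The random graph model and the main results

Fix $k\ge2$, a positive probability vector $\pi$ on $[k]$, a symmetric $k\times k$ matrix $\Phi=(\phi_{ij})$, and numbers $\tau>3$ and $w_0>0$. Let $W$ have the Pareto law
$$\Pr[W>w]=(w_0/w)^{\tau-1}\qquad(w\ge w_0),$$
and put $\bar w=\mathbf EW$. Each $v\in V=\{1,\dots,n\}$ receives a label $\sigma_v\sim\pi$ and a weight $w_v\sim W$, all independently. Given these, each pair $\{u,v\}$ is an edge of $G$ independently with probability
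$$p_{uv}=\min\Big\{1,\ \phi_{\sigma_u\sigma_v}\frac{w_uw_v}{\bar wn}\Big\}.$$
This is essentially the model of [6] with random labels and weights. The parameter $w_0$ sets the density.

Let $P=(\phi_{ij}\pi_j)$. We impose three conditions.

**C1.** All $\phi_{ij}$ are positive, not all equal $1$, and $P$ is stochastic.

Thus the degree of a vertex does not reveal its class. The matrix $P$ is self-adjoint on $L^2(\pi)$. Among its eigenvalues on functions of mean zero, let $\lambda$ have the largest modulus. Let $\mathcal E$ be the span of the eigenfunctions with eigenvalue $\pm\lambda$.

**C2.** For all $i\ne j$ there is $\psi\in\mathcal E$ with $\psi(i)\ne\psi(j)$.

**C3.** The group of permutations of $[k]$ that preserve $\pi$ and $\Phi$ acts irreducibly on $\mathcal E$.

By C3, $P$ acts on $\mathcal E$ as the scalar $\lambda$. Condition C3 is automatic if $\dim\mathcal E=1$. Hence, for each $\pi$, C2 and C3 hold for almost every $\Phi$ satisfying C1, and for every such $\Phi$ if $k=2$. They also hold in the *symmetric model*, where $\pi$ is uniform and $\phi_{ij}=1+\lambda(k\mathbf 1_{i=j}-1)$ with $-\frac1{k-1}<\lambda<1$ and $\lambda\neq0$.

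Put $\varepsilon=\tau-3$ and $\alpha=1+\varepsilon$. The size-biased weight $W^*$ satisfies $\Pr[W^*>w]=(w_0/w)^\alpha$. Let
$$d=\mathbf EW^*=\alpha w_0/\varepsilon,\qquad \kappa=\lambda^2d .$$
The Kesten–Stigum threshold is $\kappa=1$.

Locally, $G$ resembles the following random tree. The root has weight distributed as $W$, and all other vertices have weights distributed as $W^*$. A vertex of weight $w$ has $\mathrm{Poisson}(w)$ children. The root label has law $\pi$, and labels pass from parent to child according to $P$.

Suppose that we see the first $t$ generations, and that each label in generation $t$ is disclosed independently with probability $\theta$. Let $a_t(\theta)$ be the best possible probability of guessing the root label. The sequence $a_t(1)$ is nonincreasing, and we set $\mathrm{opt}=\lim_ta_t(1)$.

The *overlap* of a map $\hat\sigma:V\to[k]$ is the fraction of vertices on which it agrees with $\sigma$, maximized over all renamings of the classes.

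**Theorem 1.** *There are randomized polynomial time algorithms $\mathcal A_R$, $R\ge6$, whose only input is a graph, with the following property. For every $(\pi,\Phi)$ satisfying* C1–C3 *there is $\tau_0>3$ such that the following hold for all $3<\tau<\tau_0$ and all $w_0>0$.*

1. *Every estimator has expected overlap at most $\mathrm{opt}+o(1)$, even if it has unlimited time and knows the parameters and the weights.*
2. *If $\kappa\le1$, then $\mathrm{opt}=\max_i\pi_i$, so the trivial partition is optimal.*
3. *If $\kappa>1$ and $R$ is a sufficiently large constant, then with probability $1-o(1)$ the output of $\mathcal A_R$ has $k$ classes and overlap at least $\mathrm{opt}-o(1)$.*

For the symmetric model with small $|\lambda|$ we can say exactly how far the mechanism extends. Let $\sigma$ be uniform on $[k]$, let $Z$ be a standard Gaussian vector in $\mathbf R^k$, and let $p$ be the posterior law of $\sigma$ given $\sqrt{ky}\,e_\sigma+Z$. Define
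$$f(y)=\frac{k\,\mathbf E\sum_ip_i^2-1}{k-1},\qquad F_\tau(s)=(\tau-2)\int_1^\infty f(su)\,u^{1-\tau}du,$$
$$\tau_k=\sup\{\tau\in(3,4):\ F_\tau(s)/s\text{ is nonincreasing on }(0,\infty)\}.$$

**Theorem 2.** *We have $\tau_k>3$, and the following hold in the symmetric model.*

1. *If $3<\tau<\tau_k$, there is $\lambda_0>0$ such that the three conclusions of Theorem 1 hold for all $0<|\lambda|\le\lambda_0$ and all $w_0>0$.*
2. *Let $k\ge5$. Then $\tau_k<4$. If $\tau>\tau_k$ and $|\lambda|>0$ is sufficiently small, there are $w_0,\theta>0$ with $\limsup_ta_t(\theta)<\mathrm{opt}$.*

Part 2 says that beyond $\tau_k$ belief propagation can again be trapped below its best fixed point. It is not a proof of computational hardness. We will also see that $\tau_k\le3+(2+o(1))\ln k/k$, so the admissible range of exponents for our method must depend on the model.

The results have three limitations. The weights must follow the Pareto law throughout, not only in the tail. Condition C1 admits colorings with an arbitrarily small fraction of monochromatic edges, but not proper colorings. Finally, the running time is $n^{O(R)}$, and $R$ must grow as $\kappa$ approaches $1$.

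### 1.2. Related work

For equal weights, efficient algorithms beat random guessing whenever $\kappa>1$ [21, 24, 1]. In the symmetric model this is best possible for $k=2$ [22], for $k=3,4$ at large degree [25], and, by a recent preprint, for $k=3$ at all degrees [26]. For $k\ge5$ it is not best possible in general [1, 3, 28].

The study of optimal accuracy began with Mossel, Neeman, and Sly [23]. Yu and Polyanskiy [29] settled the case of two symmetric classes at all densities; see [13] for a robust version. For more classes, the results that we know need a margin above the threshold. Chin and Sly [5] assume that $\kappa$ is large. Gu and Polyanskiy [10] treat the symmetric model with $\kappa\ge1+C\max\{\lambda,1/k\}\ln k$, given a suitable initial partition.

For unequal weights, Gulikers, Lelarge, and Massoulié located the threshold for two symmetric classes. Their algorithm needs bounded weights [12], and their lower bound needs a tail exponent above $8$ [11]. Optimal error exponents for diverging degrees are given in [9].

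It is a familiar idea that irregular degrees can smooth a discontinuous transition. It appears in the physics of the ferromagnetic Potts model [15] and in the design of erasure codes [19].

Several of our tools are borrowed. The uniqueness proof follows the pattern of Krasnosel'skii's argument for concave operators [18], and a related argument for binary channels is central to [29]. The order that we use on channels is the "less noisy" order of [17], in the form given in [20]. Counting centered paths by color coding is due to Hopkins and Steurer [14], building on [2, 21, 24]. Refining a rough partition by belief propagation, and using vertices of high degree as anchors, comes from [23]; see also [4].

The new contributions are

- optimal accuracy for any number of classes with no margin above the threshold, in contrast to [5, 10, 29],
- the scaling argument for Fisher information that yields it, together with the critical exponent $\tau_k$, and
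- an algorithm that reaches this accuracy with unbounded, unknown weights and unknown $k,\pi,\Phi$.

### 1.3. Organization of the paper

Section 2 contains notation and two basic facts. In section 3 we present the algorithm and reduce its analysis to a statement about the random tree (Theorem 7). Section 4 proves that statement and completes the proof of Theorem 2.

## 2. Preliminaries and notation

We write $L=\ln n$, and "w.h.p." means with probability $1-o(1)$. The letters $c,C$ denote positive constants whose values may change from line to line. Let $\psi_1=1,\psi_2,\dots,\psi_k$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_k$. Then $\phi_{ij}=\sum_r\lambda_r\psi_r(i)\psi_r(j)$.

Since $\mathbf EW^2<\infty$, for any fixed set $Z\subseteq V$ of linear size we have w.h.p.
$$\max_vw_v=o(\sqrt n),\qquad \sum_{z\in Z}\phi_{i\sigma_z}w_z=(1+O(n^{-1/3}))\,\bar w|Z|\quad\text{for all }i.\tag{1}$$
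Let $\mathcal B_t(v)$ be the rooted subgraph induced on the vertices within distance $t$ of $v$, with its labels and weights.

**Fact 3.** *Let $t\le\sqrt L+2$. The pair $(\mathcal B_t(1),\mathcal B_t(2))$ is within total variation distance $O(n^{-1/20})$ of two independent random trees cut at depth $t$. Hence, for any $[0,1]$-valued function of the ball, which may depend on $n$, the average over $V$ is w.h.p. within $n^{-1/50}$ of the expectation on the tree.*

*Proof.* Order the children of each vertex at random. Fix an ordered forest of two trees of depth at most $t$, with labels and weights. Suppose that it has $m$ vertices and total weight at most $n^{1/10}$, so that $m=O(n^{1/10})$. Let $S$ be the total weight of its inner vertices, meaning those of depth less than $t$. Let $c_x$ be the number of children of $x$. Relative to the product of the laws of the pairs $(\sigma_x,w_x)$ in $G$, the tree process gives this forest the density
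$$e^{-S}\prod_x\frac1{c_x!}\prod_{\text{edges }xy}\frac{\phi_{\sigma_x\sigma_y}w_xw_y}{\bar w}.$$

In the graph, $e^{-S}$ is replaced by a product of three factors. The first is $(n-2)\cdots(n-m+1)/n^{m-2}$. The second is $\prod(1-p_{xy})$ over the nonadjacent pairs of the forest. Both are $1+O(n^{-4/5})$. The third is $(\mathbf E\prod_{x\text{ inner}}(1-p_{xy}))^{n-m}$, where $y$ is a fresh vertex. For $b_x\geq 0$ we have
$$\Big|\prod_x(1-\min\{1,b_x\})-1+\sum_xb_x\Big|\le\Big(\sum_xb_x\Big)^2.$$
So the third factor is $(1-S/n+O(S^2/n^2))^{n-m}=e^{-S}(1+O(n^{-4/5}))$.

The two random trees have expected total weight $n^{o(1)}$, so Markov's inequality gives the first assertion. The second follows by Chebyshev's inequality. ∎

A *channel* $N$ assigns to each label $i$ the law $N_i$ of an observation $Y$. Put $\bar N=\sum_i\pi_iN_i$ and $g_i=dN_i/d\bar N$. From now on $p$ denotes a positive probability vector and $h$ a vector with sum zero, both written as rows. If the label has law $p$, we let $p^Y$ be its posterior law. The *Fisher information* is
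$$Q_N(p,h)=\int\frac{(h\cdot g)^2}{p\cdot g}\,d\bar N=\mathbf E\Big(\sum_ip^Y_i\,h_i/p_i\Big)^2 .$$
By Jensen's inequality, processing $Y$ cannot increase $Q_N$, and $Q_N(p,h)\le\sum_ih_i^2/p_i$. We write $N\succeq N'$ if $Q_N\ge Q_{N'}$ everywhere.

Let $|h|^2=\sum_ih_i^2/\pi_i$. Split $h=h_{\mathcal E}+h_\perp$ orthogonally, where $h_{\mathcal E}/\pi\in\mathcal E$. Then, for some $\varrho<1$,
$$(hP)_{\mathcal E}=\lambda h_{\mathcal E},\qquad|(hP)_\perp|^2\le\varrho\lambda^2|h_\perp|^2,\qquad|hP^2|\ge c|hP|.$$

We call $N$ *bounded* if every $g_i$ lies between the smallest entry $\phi_{\min}$ and the largest entry $\phi_{\max}$ of $\Phi$. In that case $Q_N(p,h)$ and $Q_N(\pi,h)$ agree up to constant factors. The matrix $P$ is itself a bounded channel, and $c|hP|^2\le Q_P(p,h)\le C|hP|^2$.

The channel $\theta N$ outputs $Y$ with probability $\theta$ and a blank otherwise, so $Q_{\theta N}=\theta Q_N$. The channel $N^{(w)}$ outputs a $\mathrm{Poisson}(w)$ number of conditionally independent copies of $Y$. Note that $(\theta N)^{(w)}$ and $N^{(\theta w)}$ carry the same information. Finally, put
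$$h^Y_i=p^Y_i\Big(h_i/p_i-\sum_jp_j^Yh_j/p_j\Big).\tag{2}$$

**Fact 4.** *Let $N,N'$ be bounded. Let $Y_s$ consist of $\mathrm{Poisson}(sw)$ outputs of $N$ and $\mathrm{Poisson}((1-s)w)$ outputs of $N'$. Then*
$$Q_{N^{(w)}}(p,h)-Q_{N'^{(w)}}(p,h)=w\int_0^1\mathbf E\big[(Q_N-Q_{N'})(p^{Y_s},h^{Y_s})\big]\,ds .$$
*In particular, $N\succeq N'$ implies $N^{(w)}\succeq N'^{(w)}$.*

*Proof.* Let an observation $Y$ have likelihood vector $g$, and put $b=(h\cdot g)/(p\cdot g)$. Then $h_ig_i/(p\cdot g)=h^Y_i+bp^Y_i$. Adding one output of $N$, with likelihood vector $g'$, gives Fisher information
$$\mathbf E\int\frac{(h^Y\cdot g'+b\,p^Y\cdot g')^2}{p^Y\cdot g'}\,d\bar N=\mathbf E\,Q_N(p^Y,h^Y)+\mathbf Eb^2 .$$
Here $\mathbf Eb^2$ is the Fisher information of $Y$ alone. The derivative of a Poisson expectation with respect to its rate is the expected effect of one extra point. So the claim follows by differentiating in $s$. ∎

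## 3. The algorithm

### 3.1. Background: Hubs as seeds

Belief propagation needs some labels to start from. Estimated labels are awkward for this purpose, because their errors depend on the graph. However, a power law graph has $n/L^{O(1)}$ vertices of large polylogarithmic degree, and we will classify all of these *hubs* without error. They serve both as seeds and as a sample from which to learn $k$, $\pi$, and $P$.

To classify the hubs it suffices to have one vector that is weakly correlated with the partition. We obtain it by counting long paths. The unknown weights cause two difficulties, and we set aside three small vertex sets to handle them. One set is used to discard heavy vertices. The other two give independent estimates of each weight, which we use to center the adjacency matrix. These estimates are noisy, but their independence makes the centering error nilpotent.

### 3.2. Description of the algorithm

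If any step below is undefined, the output is the trivial partition.

> **Algorithm 5** ($\mathcal A_R$). *Input:* a graph $G$ on $V$. *Output:* a partition of $V$.
>
> 1. Split $V$ into fixed parts $Z_1,\dots,Z_R$ of size $n/R+O(1)$. Call a vertex a *hub* if its degree is at least $L^{32}$.
> 2. For $r=2,\dots,R$, run Algorithm 6 on $G-(Z_1\cup Z_r)$ and extend its output $\xi$ by zeros. For each hub $v\in Z_1\cup Z_r$, let $s_v$ be the average of $\xi$ over the neighbors of $v$. Link two such hubs if their values differ by at most $L^{-6}$.
> 3. Label the hubs by the connected components of the graph formed by all links.
> 4. For each hub adjacent to some hub, compute the fraction of label $j$ among its hub neighbors. Let $J_{ij}$ be the sum of these fractions over the hubs of label $i$. Put $\hat\pi_i\propto\sum_jJ_{ij}$ and $\hat P_{ij}=J_{ij}/\sum_lJ_{il}$.
> 5. Let $t=\lceil\sqrt L\rceil$. For each $v$ whose ball of radius $t$ is a tree, use belief propagation with parameters $\hat\pi,\hat P$ to compute the law $p^v$ of its label, given the labels of the hubs at distance exactly $t$. Assign label $i$ to $v$ with probability proportional to $(p^v_i)^L$. Give the remaining vertices an arbitrary one of the labels.

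> **Algorithm 6.** *Input:* the subgraph induced on $R-2$ of the parts. *Output:* a vector $\xi$.
>
> 1. Call three of the parts $Z^0,Z^1,Z^2$, and let $U$ be the union of the others. Let $e$ be the number of edges between $Z^1$ and $Z^2$.
> 2. For $v\in U$, let $\iota_v$ indicate that $v$ has no neighbor in $Z^0$. Let $a_v$ and $b_v$ count its neighbors in $Z^1$ and $Z^2$. Put $Y_{uv}=\iota_u\iota_v(\mathbf 1_{uv\in E(G)}-a_ub_v/e)$.
> 3. Let $\ell=\lceil RL\rceil$ and $q_0=(\ell+1)!/(\ell+1)^{\ell+1}$. Draw $\lceil1/q_0\rceil$ independent uniform colorings of $U$ with $\ell+1$ colors. For a sequence $\gamma=(\gamma_0,\dots,\gamma_\ell)$ of distinct vertices, let $c_\gamma$ be the fraction of the colorings that are injective on $\gamma$, divided by $q_0$.
> 4. Compute $S_{uv}=\sum_\gamma c_\gamma\prod_{i=1}^\ell Y_{\gamma_{i-1}\gamma_i}$, summed over all such $\gamma$ from $u$ to $v$.
> 5. Let $y=S^{\mathsf T}z$ for a standard Gaussian vector $z$. Obtain $\xi$ by truncating the entries of $\sqrt n\,y/\|y\|$ to $[-L^8,L^8]$.

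For each coloring, step 4 is a dynamic program over sets of colors [2]. As $1/q_0\le e^{\ell+1}$, the total running time is $n^{O(R)}$.

### 3.3. Proof of Theorem 1

The following result is the core of the paper. We prove it in section 4.

**Theorem 7.** *Suppose that* C1–C3 *hold and $\tau-3$ is sufficiently small in terms of $(\pi,\Phi)$. Alternatively, suppose that the model is symmetric, $3<\tau<\tau_k$, and $|\lambda|>0$ is sufficiently small in terms of $(k,\tau)$. Then the following hold for all $w_0>0$.*

1. *If $\kappa\le1$, then $\mathrm{opt}=\max_i\pi_i$.*
2. *If $\kappa>1$, then $a_t(\theta)\to\mathrm{opt}$ whenever $t\to\infty$ and $\ln(1/\theta)=o(t)$.*

We also need two lemmas, which hold for every $\tau>3$. Their proofs are in sections 3.4 and 3.5.

**Lemma 8.** *If $\kappa>1$ and $R$ is large enough, then w.h.p. the output of Algorithm 6 satisfies*
$$\Big|\sum_vw_v\xi_v(\phi_{i\sigma_v}-\phi_{j\sigma_v})\Big|\ge\frac n{2L^5}\qquad\text{for all }i\ne j.$$

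**Lemma 9.** *Every estimator that is given $G$ and the weights has expected overlap at most $\mathrm{opt}+o(1)$.*

*Proof of Theorem 1 and of part 1 of Theorem 2.* The first conclusion is Lemma 9, and the second is part 1 of Theorem 7. So let $\kappa>1$.

Consider one round of step 2. Condition on all labels and weights and on $\xi$. The edges meeting $Z_1\cup Z_r$ are then still independent. Put $m_i=\sum_u\phi_{i\sigma_u}w_u\xi_u/(\bar wn)$. Then $m_i=O(L^8)$, and Lemma 8 gives $|m_i-m_j|\ge cL^{-5}$ for $i\ne j$.

By (1) and Bernstein's inequality, the following hold w.h.p. Every hub has weight at least $L^{32}/2$. Every $v\in Z_1\cup Z_r$ with $w_v\ge L^{32}/2$ satisfies
$$\deg(v)=w_v(1+O(L^{-15})),\qquad\sum_{u:\,uv\in E(G)}\xi_u=w_v\big(m_{\sigma_v}+O(L^{-7})\big).$$
Hence $s_v=m_{\sigma_v}+O(L^{-7})$, and two hubs in $Z_1\cup Z_r$ are linked exactly when they have the same planted label. Moreover, $Z_1$ contains hubs of every class w.h.p. Thus step 3 labels all hubs correctly, up to one renaming, which we ignore.

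On the tree, the labels are independent of the shape. So the expected contribution of the root to $J_{ij}$ is $\pi_iP_{ij}$ times the probability that the root is a hub with a hub neighbor. This probability is at least $L^{-C}$. By Fact 3, w.h.p. all entries of $\hat\pi$ and $\hat P$ have relative error $O(n^{-1/60})$.

Again by Fact 3, w.h.p. all but $o(n)$ of the balls in step 5 are trees with at most $n^{1/100}$ vertices. For these, replacing $\hat\pi,\hat P$ by $\pi,P$ changes $p^v_i$ by a factor $1+O(n^{-1/150})$. So it changes the probabilities in step 5 by $o(1)$.

With the true parameters, the probability that step 5 labels $v$ correctly is a function of $\mathcal B_{t+1}(v)$. On the tree, the vertices of generation $t$ are hubs independently, with a probability $\theta\ge L^{-C}$. Also, every probability vector $p$ satisfies $\sum_ip_i^{L+1}/\sum_ip_i^L\ge\max_ip_i-o(1)$. Hence this function has expectation at least $a_t(\theta)-o(1)$ on the tree. By Theorem 7, this is $\mathrm{opt}-o(1)$. Fact 3 and the independence of the choices in step 5 complete the proof. ∎

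### 3.4. Proof of Lemma 8

Put $\eta=1/R$ and $n'=|U|$, and let
$$\beta=(1-5\eta)/\bar w,\qquad d_\eta=\beta\,\mathbf E[W^2e^{-\eta W}],\qquad\mu=\lambda d_\eta .$$
As $\eta\to0$ we have $\mu^2/d_\eta\to\kappa>1$. So for large $R$,
$$(\mu^2/d_\eta)^\ell\ge n.\tag{3}$$

Condition on the labels and weights in $Z^0\cup Z^1\cup Z^2$ and on $e$. We may assume that (1) holds for these three sets and that $e=(1+O(n^{-1/3}))\eta^2\bar wn$. The *types* $\chi_v=(\sigma_v,w_v,\iota_v,a_v,b_v)$, $v\in U$, are now independent and identically distributed.

We have $\Pr[\iota_v=1\mid\sigma_v,w_v]\le e^{-\eta w_v/2}$. So w.h.p. nothing changes if we set $\iota_v=0$ whenever $w_v>L^2$, and we do so. Given $\sigma_v$ and $w_v=w\le L^2$, the variables $\iota_v,a_v,b_v$ are independent. Their means are $e^{-\eta w},\eta w,\eta w$, up to factors $1+O(n^{-1/4})$. Each moment of $\omega(\chi)=\iota(1+w+a+b)$ is bounded uniformly in $n$.

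*Kernels.* Given the types, $Y_{uv}$ has mean $M(\chi_u,\chi_v)/n'$, where $M(\chi,\chi')=l(\chi)^{\mathsf T}r(\chi')$ and
$$r(\chi)=\iota\,\big(w\psi_1(\sigma),\dots,w\psi_k(\sigma),\ b/\eta\big),$$
$$l(\chi)=\iota\,\big(\beta'\lambda_1w\psi_1(\sigma),\dots,\beta'\lambda_kw\psi_k(\sigma),\ -\beta''a/\eta\big).$$
Here $\beta'=n'/(\bar wn)$ and $\beta''=\eta^2n'/e$ are both $\beta+O(n^{-1/3})$.

The matrix $H=\mathbf E[r(\chi)l(\chi)^{\mathsf T}]$ equals $H_0+O(n^{-1/4})$, where $H_0$ has two diagonal blocks. On coordinates $2,\dots,k$ it is $d_\eta\,\mathrm{diag}(\lambda_2,\dots,\lambda_k)$. On coordinates $1$ and $k+1$ it is
$$d_\eta\begin{pmatrix}1&-1\\1&-1\end{pmatrix},$$
whose square is zero. Thus $\|H_0^j\|\le C|\mu|^j$. Expanding the power gives $\|H^j-H_0^j\|=o(|\mu|^j)$, uniformly for $j\le\ell$.

The conditional variance of $Y_{uv}$ is at most $K(\chi_u,\chi_v)/n'$, where $K\ge0$ is defined like $M$ but without the last coordinate. Let $M^{(j)}$ and $K^{(j)}$ be the kernels obtained by multiplying along a path with $j$ edges and averaging over the inner types. Then $M^{(j)}=l^{\mathsf T}H^{j-1}r$, and similarly for $K$. So for $1\le j\le\ell$,
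$$|M^{(j)}(\chi,\chi')|\le C|\mu|^j\omega(\chi)\omega(\chi'),\qquad K^{(j)}(\chi,\chi')\le Cd_\eta^j\,\omega(\chi)\omega(\chi').\tag{4}$$

*First moment.* Fix $i\ne j$. By C2, some basis function $\psi\in\mathcal E$ has $\psi(i)\ne\psi(j)$. Define the vectors
$$\mathbf a_u=\iota_uw_u\psi(\sigma_u),\qquad\mathbf b_v=\iota_vw_v(\phi_{i\sigma_v}-\phi_{j\sigma_v}).$$
Since $\mathbf Ec_\gamma=1$,
$$\mathbf E[\mathbf a^{\mathsf T}S\mathbf b]=(1+o(1))\,n'\,\mathbf E[\mathbf a_ul(\chi_u)]^{\mathsf T}H^{\ell-1}\,\mathbf E[r(\chi_v)\mathbf b_v]=n'\mu^\ell\Big(\frac\mu\beta(\psi(i)-\psi(j))+o(1)\Big).\tag{5}$$

*Second moments.* Both $\mathbf E(\mathbf a^{\mathsf T}S\mathbf b)^2$ and $\mathbf E\sum_{u,v}S_{uv}^2$ are sums over pairs of paths $\gamma,\gamma'$. The colorings contribute the factor $\mathbf E[c_\gamma c_{\gamma'}]\le2$, which equals $1$ for disjoint paths.

Given the types, an edge used by both paths contributes the product of its two means plus its variance. Expand the product over all common edges, and let $F$ be the set of edges at which the variance is chosen. The graph with vertex set $\gamma\cap\gamma'$ and edge set $F$ consists of, say, $m$ paths, some of which may be single vertices. We call these *blocks*. Put $s=|F|$.

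The pair has $2\ell+2-s-m$ vertices, and the term contains $2\ell-s$ factors $1/n'$. Average first over the types of the vertices that are neither in a block nor an end of $\gamma$ or $\gamma'$. Then take absolute values, bound the variances using $K$, and average over the inner vertices of the blocks. At most $3m+2$ iterated kernels remain. After applying (4), each remaining vertex carries at most four factors $\omega$.

Hence, for $m\ge1$, all terms with a given intersection pattern and a given $F$ contribute at most
$$C^mn^{2-m}d_\eta^s|\mu|^{2\ell-2s}\le C^mn^{2-m}\mu^{2\ell}\tag{6}$$
in absolute value. A block is specified by its length, its positions on the two paths, and its relative direction. So there are at most $(C\ell^3)^m$ patterns with $m$ blocks.

In $\mathbf E(\mathbf a^{\mathsf T}S\mathbf b)^2$, disjoint pairs contribute at most the square of (5). By (6), the other pairs contribute $O(\ell^3n\mu^{2\ell})$. So w.h.p. $|\mathbf a^{\mathsf T}S\mathbf b|\ge cn|\mu|^\ell$. As $\|\mathbf a\|^2\le Cn$ w.h.p., this gives $\|S\mathbf b\|\ge c\sqrt n|\mu|^\ell$.

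In $\mathbf E\sum S_{uv}^2$ the two paths have the same ends. So $m\ge1$, and $m=1$ forces $s=\ell$. By (3) and (6), $\mathbf E\|y\|^2=\mathbf E\sum S_{uv}^2=O(\ell^6\mu^{2\ell})$.

*Conclusion.* Given $S$ and $\mathbf b$, the number $y\cdot\mathbf b$ is Gaussian with variance $\|S\mathbf b\|^2$. Hence w.h.p. $|y\cdot\mathbf b|\ge\sqrt n|\mu|^\ell/L$ and $\|y\|\le L^4|\mu|^\ell$. So the inner product of $\sqrt n\,y/\|y\|$ with $\mathbf b$ has modulus at least $n/L^5$. Truncation changes it by at most $\|\mathbf b\|_\infty n/L^8=O(n/L^6)$. Since $\xi_v=0$ whenever $\iota_v=0$, the lemma follows. ∎

### 3.5. Proof of Lemma 9

We adapt the argument of [22, 23]. Fix $t$, and let $v$ be a uniformly random vertex. Independently, sample $\lceil L\rceil$ random vertices, and let $\varsigma$ be the renaming of $\hat\sigma$ that does best on the sample. By the law of large numbers, the expected overlap is at most $\Pr[\varsigma(\hat\sigma_v)=\sigma_v]+o(1)$.

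Let $I$ be the set of vertices at distance less than $t$ from $v$. The sample avoids $I$ w.h.p. So it suffices to bound the probability of guessing $\sigma_v$ from $G$, the weights, and all labels outside $I$. When $\max_uw_u=o(\sqrt n)$, the conditional law of the labels in $I$ is proportional to
$$\prod_{x\in I}\pi_{\sigma_x}\prod_{\text{edges }xy\text{ meeting }I}\phi_{\sigma_x\sigma_y}\prod_{\text{nonedges }xy\text{ meeting }I}(1-p_{xy}).$$

By Fact 3, the size and the total weight of $\mathcal B_t(v)$ are bounded in probability. Together with (1), this shows that w.h.p. the last product is $(1+o(1))\exp(-\sum_{x\in I}w_x)$, uniformly in the labels on $I$. The first two products give the posterior law on the tree, given the labels in generation $t$. So the probability of success is at most $a_t(1)+o(1)$. Now let $t\to\infty$. ∎

## 4. Proof of Theorem 7

### 4.1. Outline of the proof

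For a bounded channel $N$, define the channel $TN$ as follows. Pass the label through $P$, draw and disclose $W^*$, and observe the new label through $N^{(W^*)}$. Then $TN$ is bounded, and
$$Q_{TN}(p,h)=\mathbf E\,Q_{N^{(W^*)}}(pP,hP).$$
By Fact 4, $T$ is monotone with respect to $\succeq$. In the experiment that defines $a_t(\theta)$, the root is observed through $N^{(W)}$ with $N=T^{t-1}(\theta P)$. Disclosing the weights changes no posterior, because the labels are independent of the weights and the shape.

We identify a bounded channel with the law of $g$ under $\bar N$. These laws form a weakly compact set. On this set, $T$ and each map $N\mapsto Q_N(p,h)$ are continuous.

By a *fixed point* we mean a bounded channel $N$ such that $Q_{TN}=Q_N$ and $Q_N(\pi,\cdot)$ is invariant under the group in C3. The channels $T^t(\theta P)$ and their limits all have this invariance.

The first lemma says that sparse seeds are amplified to a constant level.

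**Lemma 10.** *If $\kappa>1$, there are $\gamma,C>0$ such that $T^t(\theta P)\succeq\gamma P$ for all $0<\theta\le1$ and all $t\ge C(1+\ln(1/\theta))$.*

The second says that there is then only one possible limit.

**Lemma 11.** *Under either hypothesis of Theorem 7, let $B\preceq P$ be a fixed point.*

1. *If $\kappa\le1$, then $Q_B=0$.*
2. *If $A$ is a fixed point with $\gamma P\preceq A\preceq B$ for some $\gamma>0$, then $Q_A=Q_B$.*

Lemma 11 rests on a scaling identity. Fix $(p,h)$, and put
$$q(w)=Q_{B^{(w)}}(pP,hP),\qquad\Lambda(\theta)=Q_{T(\theta B)}(p,h)=\mathbf E\,q(\theta W^*).$$
Then $\Lambda(1)=Q_B(p,h)$. The Pareto law gives $\Lambda(\theta)=\alpha(\theta w_0)^\alpha\int_{\theta w_0}^\infty q(w)w^{-\alpha-1}dw$. Differentiating, we obtain
$$\frac{d}{d\theta}\frac{\Lambda(\theta)}\theta=\alpha\varepsilon w_0^\alpha\theta^{\varepsilon-1}I(\theta w_0),\qquad I(a)=\int_a^\infty\Big(\frac{q(w)}w-\frac{q(a)}a\Big)w^{-\alpha}dw.\tag{7}$$

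The function $q$ may be superlinear on some range, and this is what creates traps when all weights are equal. But $q$ is bounded, so the integrand in $I$ is eventually negative. The negative part is of order $1/\varepsilon$, while the positive part stays bounded as $\varepsilon\to0$. If $I<0$, then $A\succeq\theta B$ implies the same relation with a larger $\theta$, until $\theta=1$. For general $\Phi$, the inequality $I<0$ can fail in directions orthogonal to $\mathcal E$, and we will add a correction term for them.

*Proof of Theorem 7.* The functions $Q_{T^tP}$ decrease in $t$. Let $B$ be a limit point of $T^tP$. Then $Q_B=\lim_tQ_{T^tP}$, and $B$ is a fixed point.

For a bounded channel $N$, let $Y$ be the output of $N^{(W)}$, and put
$$\Xi(N)=\mathbf E\sum_i(\pi^Y_i-\pi_i)^2/\pi_i .$$
This is the trace of the quadratic form $\mathbf EQ_{N^{(W)}}(\pi,\cdot)$. So $\Xi$ is monotone and continuous. If $\kappa\le1$, Lemma 11 gives $\Xi(T^tP)\to0$, and hence $\mathrm{opt}=\max_i\pi_i$.

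Now let $\kappa>1$. By Lemma 10, there is $r$ such that $T^t(\gamma P)\succeq\gamma P$ for all $t\ge r$. So the channels $A_j=T^{rj}(\gamma P)$ increase. Let $A$ be a limit point. Then $Q_{T^rA}=Q_A$ and $T^{r+1}A\succeq A$, whence $TA\succeq A$. It follows that
$$A\preceq TA\preceq\dots\preceq T^rA\preceq A.$$
So $A$ is a fixed point with $\gamma P\preceq A\preceq B$, and Lemma 11 yields $Q_A=Q_B$.

Suppose that $t\to\infty$ and $\ln(1/\theta)=o(t)$. For each $j$, Lemma 10 shows that eventually $T^{t-1}(\theta P)\succeq A_j$. Hence
$$\Xi(T^{t-1}P)-\Xi(T^{t-1}(\theta P))\to0 .$$
The root posterior under partial disclosure is a conditional expectation of the root posterior under full disclosure. So this difference is their mean squared distance in the norm $|\cdot|$. Consequently $a_t(1)-a_t(\theta)\to0$. ∎

### 4.2. Proof of Lemma 10

We use the linear estimator of Kesten and Stigum [16]. Consider the random tree with root weight $W^*$, and keep only the first $M$ children of each vertex. Choose $M$ so that the mean number $d_M$ of children kept satisfies $\lambda^2d_M>1$.

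Let $\Psi(i)$ be the vector of values at $i$ of the basis functions in $\mathcal E$. Put
$$Z_t=\theta^{-1}(\lambda d_M)^{-t}\sum_v\Psi(\sigma_v),$$
where $v$ ranges over the kept vertices of generation $t$ whose label is disclosed. Given that the root has label $i$, the mean of $Z_t$ is $\Psi(i)$. Splitting at the root shows that $b_t=\mathbf E\|Z_t\|^2$ satisfies $b_0\le C/\theta$ and $b_{t+1}\le b_t/(\lambda^2d_M)+C$. Hence $b_t\le C$ for $t\ge C(1+\ln(1/\theta))$.

Now consider a vertex of label $i$ with at least $M'$ children. Average $Z_t$ over the subtrees of its first $M'$ children. The average has mean $\lambda\Psi(i)$ and variance at most $C/M'$. By C2, these means are distinct for distinct labels. So for a large constant $M'$ we obtain a guess of the label whose confusion matrix $K$ has all diagonal entries at least $3/4$. In particular, $\|uK\|_1\ge\|u\|_1/2$ for every row vector $u$.

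A vertex has at least $M'$ children with positive probability, independently of its label. Therefore
$$Q_{T^{t+1}(\theta P)}(p,h)\ge c\sum_j\frac{(hPK)_j^2}{(pPK)_j}\ge c\|hPK\|_1^2\ge c\,Q_P(p,h).\qquad∎$$

### 4.3. The Fisher information of a Poisson sample

**Lemma 12.** *Let $N$ be bounded, and let $X$ be the trace of $Q_N(\pi,\cdot)$ with respect to $|\cdot|$. Suppose that $p_i\ge\phi_{\min}\pi_i$ for all $i$. Let $Y$ be the output of $N^{(w)}$, and write $Q=Q_N(p,h)$. Then*

1. $\dfrac{wQ}{1+CwX}\le Q_{N^{(w)}}(p,h)\le C|h|^2$;
2. $|Q_{N^{(w)}}(p,h)-wQ|\le C(wX)^2|h|^2$;
3. $\mathbf E|h^Y_\perp|^2\le|h_\perp|^2+CwX|h|^2$;
4. $\mathbf E|h^Y|^2\le C|h|^2\exp\big(-cw\min_{i\ne j}Q_N(\pi,e_i-e_j)\big)$.

*The constants depend only on $\pi$ and on positive lower and upper bounds for the entries of $\Phi$.*

Every vector of the form $pP$ satisfies the assumption of the lemma. Also, $X\le k-1$.

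*Proof.* The upper bound in part 1 follows from $Q_{N^{(w)}}(p,h)\le\sum_ih_i^2/p_i$. For the lower bound, let $S$ be the sum of $(h\cdot g)/(p\cdot g)$ over the points of $Y$. Given label $i$, its mean is $wm_i$, where
$$m_i=\int\frac{((e_i-p)\cdot g)(h\cdot g)}{p\cdot g}\,d\bar N .$$
We have $\sum_ih_im_i=Q$, and $m_i^2\le CXQ$ by the Cauchy–Schwarz inequality. Thus $\mathbf ES^2=wQ+w^2\sum_ip_im_i^2\le wQ(1+CwX)$. A second application of Cauchy–Schwarz gives $(wQ)^2\le Q_{N^{(w)}}(p,h)\,\mathbf ES^2$, which proves part 1.

Next, $\mathbf Ep^Y=p$. The mutual information of the label and $Y$ is at most $w\max_i\mathrm{KL}(N_i\|\bar N)\le CwX$. So Pinsker's inequality gives $\mathbf E\|p^Y-p\|^2\le CwX$. By Taylor's formula, any function $F$ on the simplex whose second derivatives are bounded by $b$ satisfies
$$|\mathbf EF(p^Y)-F(p)|\le CbwX.\tag{8}$$

By (2), $h^Y=D(p^Y)$, where $D$ is a quadratic map with coefficients $O(|h|)$ and $D(p)=h$. Taking $F(r)=|D(r)_\perp|^2$ in (8) proves part 3. Now take
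$$F(r)=Q_N(r,D(r))=\int\frac{(D(r)\cdot(g-\mathbf 1))^2}{r\cdot g}\,d\bar N .$$
Since $r\cdot g\ge\phi_{\min}$ and $\int\|g-\mathbf 1\|^2d\bar N\le CX$, we may use $b=CX|h|^2$. Part 2 then follows from Fact 4, with $N'$ the channel that always outputs a blank.

Finally, (2) gives $h^Y_i=\sum_jp_i^Yp_j^Y(h_i/p_i-h_j/p_j)$. So $|h^Y|^2\le C|h|^2\sum_{i\ne j}(p_i^Yp_j^Y)^{1/2}$. Moreover,
$$\mathbf E(p_i^Yp_j^Y)^{1/2}=(p_ip_j)^{1/2}\exp\Big(-\frac w2\int(\sqrt{g_i}-\sqrt{g_j})^2d\bar N\Big).$$
The integral is at least $Q_N(\pi,e_i-e_j)/(4\phi_{\max})$. This proves part 4. ∎

### 4.4. Proof of Lemma 11: General matrices

We will choose three small constants $\delta$, $c_0$, $\varepsilon_0$, in this order, depending only on $(\pi,\Phi)$. We assume that $\varepsilon\le\varepsilon_0\le1/2$. If $\kappa\le1$, then $w_0\le\varepsilon/\lambda^2\le c_0$. So part 1 of the lemma falls under the first of the two cases below.

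#### 4.4.1. The case $w_0\le c_0$

Here $c$ and $C$ depend only on $(\pi,\Phi)$, and not on $\delta$, $c_0$, $\varepsilon$, or $w_0$. We take $c_0\le1/k$.

*Step 1: The size and shape of a fixed point.* Let $N$ be a fixed point with trace $X>0$. By C3, $Q_N(\pi,h)=x|h|^2$ for all $h=h_{\mathcal E}$, for some number $x$. Let $z=X-x\dim\mathcal E$ be the trace on the orthogonal complement. Put
$$\zeta=w_0(w_0X)^\varepsilon\le c_0,\qquad m=\mathbf E[W^*;\,W^*X\le1]=d-\alpha\zeta/\varepsilon .$$
Direct integration gives
$$\Pr[W^*X>1]=\zeta X,\qquad\mathbf E[(W^*X)^2;\,W^*X\le1]\le3\zeta X.\tag{9}$$
By (9) and parts 1 and 2 of Lemma 12,
$$Q_N(\pi,h)=mQ_N(\pi,hP)+O(\zeta X|h|^2).\tag{10}$$

Assume that $x>0$ or $\kappa\le1$. We claim that $\lambda^2m\le1+C\zeta$. This is clear if $\kappa\le1$. If $x>0$, it follows from part 1 of Lemma 12 and (9), since
$$x\ge\lambda^2x\,\mathbf E\frac{W^*}{1+CW^*X}\ge\lambda^2x(m-C\zeta).$$

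Taking the trace of (10) on the complement of $\mathcal E$ now gives $z\le\varrho(1+C\zeta)z+C\zeta X$. For small $c_0$, it follows that $z\le C\zeta X$ and $x\ge cX$. Then (10), restricted to $\mathcal E$, gives $\lambda^2m=1+O(\zeta)$. Substituting the value of $m$, we find
$$\kappa-1=(1+O(\varepsilon))\,\kappa\,(w_0X)^\varepsilon.\tag{11}$$
For small $\varepsilon_0$ the right-hand side is positive, which is impossible if $\kappa\le1$. This proves part 1.

We turn to part 2. Both $A$ and $B$ have $x>0$. From now on, $X,\zeta,m$ refer to $B$. By (11), the ratio of the traces of $A$ and $B$ is $(1+O(\varepsilon))^{1/\varepsilon}\ge c$, and it is at most $1$. Since $Q_N(\pi,\cdot)^{1/2}$ is a seminorm, we obtain for $N\in\{A,B\}$ and all $(p,h)$
$$cX|h_{\mathcal E}|^2-C\zeta X|h_\perp|^2\le Q_N(p,h)\le CX|h_{\mathcal E}|^2+C\zeta X|h_\perp|^2.\tag{12}$$

*Step 2: The comparison.* Consider the statement
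$$Q_A(p,h)-\theta Q_B(p,h)+(1-\theta)\,\delta X|h_\perp|^2\ge0\qquad\text{for all }p,h.\tag{13}$$
By (12), it holds for a constant $\theta=\theta_0\in(0,1/2]$ that does not depend on $\delta$, provided that $c_0$ is small in terms of $\delta$. Let $\theta\in[\theta_0,1]$ be maximal such that (13) holds. As $A\preceq B$, it suffices to show that $\theta=1$.

*Step 3: The gain from scaling.* Let $a\le w_0$, so that $aX\le1$. Split the integral $I(a)$ in (7) at $1/X$. Below this point, part 2 of Lemma 12 gives $q(w)/w-q(a)/a\le CwX^2|h|^2$. Above it, part 1 gives $q(w)\le C|h|^2$ and $q(a)/a\ge cQ_B(pP,hP)$. Hence
$$I(a)\le CX^\alpha|h|^2-\frac c\varepsilon X^\varepsilon Q_B(pP,hP).$$
Insert this in (7), and use (12) and $w_0^\alpha X^\varepsilon=\zeta$. For small $\varepsilon_0$, the derivative in (7) is at most $\zeta X(C|h_\perp|^2-c|h_{\mathcal E}|^2)$ throughout $[\theta_0,1]$. Integration yields
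$$Q_{T(\theta B)}(p,h)\ge\theta Q_B(p,h)+(1-\theta)\zeta X\big(c|h_{\mathcal E}|^2-C|h_\perp|^2\big).\tag{14}$$

*Step 4: The cost of the correction term.* Apply Fact 4 to $N=A$ and $N'=\theta B$, at the point $(pP,hP)$. With (13), this gives
$$Q_{TA}(p,h)\ge Q_{T(\theta B)}(p,h)-(1-\theta)\delta X\int_0^1\mathbf E\big[W^*\,|(hP)^{Y_s}_\perp|^2\big]ds.\tag{15}$$
Given $W^*=w$, the observation $Y_s$ is the output of $N_s^{(w)}$, where $N_s$ is a mixture of $A$ and $\theta B$ in which the choice is disclosed. The channel $N_s$ is bounded and has trace at most $X$. By (12) and C2, it satisfies $Q_{N_s}(\pi,e_i-e_j)\ge cX$ for $i\ne j$, if $c_0$ is small.

Use part 3 of Lemma 12 when $W^*X\le1$, and part 4 otherwise. By (9) and the inequality $we^{-cwX}\le C/X$, the expectation in (15) is at most
$$m|(hP)_\perp|^2+C\zeta|h|^2\le\varrho|h_\perp|^2+C\zeta|h|^2.\tag{16}$$

*Step 5: Conclusion.* Recall that $Q_{TA}=Q_A$. By (14)–(16), the left-hand side of (13) is at least
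$$(1-\theta)X\Big[(c-C\delta)\,\zeta\,|h_{\mathcal E}|^2+\big((1-\varrho)\delta-C\zeta\big)|h_\perp|^2\Big].$$
Choose $\delta$ so that the first coefficient is positive. Then choose $c_0$ so that the second is positive too. If $\theta<1$, the left-hand side of (13) is at least a positive multiple of $|h|^2$, uniformly in $p$. Since $Q_B(p,h)\le C|h|^2$, statement (13) then holds for a larger value of $\theta$. This contradicts maximality. ∎

#### 4.4.2. The case $w_0>c_0$

Constants may now depend on $c_0$, but still not on $\varepsilon$ or $w_0$. Let $\gamma\in(0,1]$ be maximal with $A\succeq\gamma P$. By monotonicity, part 1 of Lemma 12, and $|hP^2|\ge c|hP|$,
$$Q_A\ge Q_{T(\gamma P)}\ge c\,\mathbf E\min\{1,\gamma W^*\}\,Q_P .$$
The maximality of $\gamma$ therefore implies
$$1\ge c\,\mathbf E\min\{1/\gamma,W^*\}\ge c\int_{c_0}^{1/\gamma}(c_0/w)^\alpha dw .$$
For $\alpha=1$ this integral diverges as $\gamma\to0$. So there is a constant $\gamma_0>0$ such that $\gamma\ge\gamma_0$ whenever $\varepsilon_0$ is small enough.

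Let $\theta\le1$ be maximal with $A\succeq\theta B$. Then $\theta\ge\gamma_0$, and $B\succeq\gamma_0P$. By part 1 of Lemma 12, we have $c|hP|^2\le q(w)\le C|hP|^2$ for all $w\ge\gamma_0c_0$. Hence, for $a\ge\gamma_0c_0$,
$$I(a)\le a^{-\alpha}(C-c/\varepsilon)|hP|^2 .$$
For small $\varepsilon_0$, the derivative in (7) is thus at most $-c|hP|^2$ on $[\gamma_0,1]$. Since $Q_B\le Q_P\le C|hP|^2$, we conclude that
$$Q_A=Q_{TA}\ge Q_{T(\theta B)}\ge(\theta+c(1-\theta))\,Q_B.\tag{17}$$
This forces $\theta=1$. ∎

### 4.5. Proof of Lemma 11: The symmetric model

Assume $|\lambda|\le1/(2k)$. Then the constants in Lemma 12 depend only on $k$. Let $N$ be a bounded channel with $Q_N(\pi,h)=x|h|^2$ for all $h$, where $x>0$. For $h\ne0$, define
$$f_N(y)=\frac{x\,Q_{N^{(y/x)}}(pP,hP)}{Q_N(pP,hP)} .$$
We have $g_i=1+O(\lambda)$ and $pP=\pi+O(\lambda)$. So the denominator is $(1+O(\lambda))x|hP|^2$. The function $f_N$ is nondecreasing and at most $1+O(\lambda)$. By Lemma 12, $|f_N(y)-y|\le Cy^2$. We claim that
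$$\sup_y|f_N(y)-f(y)|\to0\quad\text{as }\lambda\to0,\text{ uniformly in }N,p,h.\tag{18}$$

To see this, note that $\int(g_i-1)(g_j-1)\,d\bar N=x(k\mathbf 1_{i=j}-1)$. Fix $y$. Given label $i$, the log-likelihood vector of $N^{(y/x)}$ is a compound Poisson vector with jumps of size $O(\lambda)$. By expanding the logarithm, its mean is $ky\,e_i+O(\lambda y)$ plus a multiple of $\mathbf 1$. Its covariance matrix has entries $y(k\mathbf 1_{j=l}-1)+O(\lambda y)$.

By the central limit theorem, this vector converges modulo $\mathbf 1$ to $ky\,e_i+\sqrt{ky}\,Z$. So the law of the posterior converges to that in the Gaussian experiment of section 1.1. The Fisher information of that experiment at $(\pi,h)$ is $f(y)|h|^2$. This proves (18) for each fixed $y$. Uniformity in $y$ follows because the functions are monotone, $f$ is continuous, and $f(y)\to1$ as $y\to\infty$. In the limit we also obtain $|f(y)-y|\le Cy^2$.

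Define
$$I_N(s)=\int_s^\infty\Big(\frac{f_N(y)}y-\frac{f_N(s)}s\Big)y^{-\alpha}dy .$$
Let $J_\varepsilon(s)$ be $\varepsilon$ times the same integral with $f$ in place of $f_N$. By the calculation in (7), $J_\varepsilon(s)$ has the sign of the derivative of $F_\tau(s)/s$.

Choose $s_1$ with $f(s_1)\ge0.9$. For $s\ge s_1$, $\varepsilon<1$, and small $|\lambda|$,
$$I_N(s)\le s^{-\alpha}(1.1/\alpha-0.8/\varepsilon)\le-s^{-\alpha}/4.\tag{19}$$
The same bound holds for $J_\varepsilon(s)/\varepsilon$.

Since $\tau<\tau_k$, there is $\varepsilon'\in(\varepsilon,1)$ with $J_{\varepsilon'}\le0$ everywhere. Integration by parts gives $J_\varepsilon(s)=\int_s^\infty(f(y)/y)'\,y^{-\varepsilon}dy$, and then
$$J_\varepsilon(s)=s^{\varepsilon'-\varepsilon}J_{\varepsilon'}(s)+(\varepsilon'-\varepsilon)\int_s^\infty y^{\varepsilon'-\varepsilon-1}J_{\varepsilon'}(y)\,dy .$$
As $J_{\varepsilon'}<0$ on $[s_1,\infty)$, it follows that $J_\varepsilon\le-c$ on $(0,s_1]$.

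By (18), $|f_N(y)-f(y)|\le\min\{Cy^2,o(1)\}$ as $\lambda\to0$. Since $\alpha<2$, this implies that $I_N\to J_\varepsilon/\varepsilon$ uniformly. Together with (19), we obtain for small $|\lambda|$
$$I_N(s)\le-c\min\{1,s^{-\alpha}\}\qquad\text{for all }s>0\text{ and all }N,p,h.$$

Suppose that $Q_B\ne0$, and take $N=B$. The integral in (7) is $I(a)=x^\varepsilon Q_B(pP,hP)\,I_B(ax)$. So on each compact subinterval of $(0,1]$, the derivative in (7) is at most $-c'|h|^2$, where $c'>0$ does not depend on $(p,h)$. For part 2, let $\theta\in[\gamma,1]$ be maximal with $A\succeq\theta B$. Then (17) holds with some $c>0$, so $\theta=1$.

For part 1, dominated convergence at $p=\pi$ gives
$$Q_B(\pi,h)=\Lambda(1)<\lim_{\theta\to0}\Lambda(\theta)/\theta=d\,Q_B(\pi,hP)=\kappa\,Q_B(\pi,h).$$
So $Q_B\ne0$ implies $\kappa>1$. ∎

### 4.6. Proof of Theorem 2

Part 1 was proved in section 3.3. It remains to locate $\tau_k$ and to prove part 2.

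On $(0,s_1]$ we have $f(s)/s\ge c$. Splitting the integral at $s_1$ therefore shows that $J_\varepsilon(s)/\varepsilon\le C-c/\varepsilon$ for $s\le s_1$ and $\varepsilon\le1/2$. With (19), we get $J_\varepsilon<0$ for small $\varepsilon$. Hence $\tau_k>3$.

Let $k\ge5$. We use the expansion $f(y)=y+\frac{k-4}2y^2+o(y^2)$, which is due to Sly [28] in a different normalization. We have
$$F_\tau(s)-\frac{\alpha s}\varepsilon=\alpha s^\alpha\int_s^\infty(f(y)-y)\,y^{-\alpha-1}dy .$$
The expansion shows that the right-hand side is positive for small $s$, if $\alpha\ge2$ or $\alpha$ is close enough to $2$. But $F_\tau(s)/s\to\alpha/\varepsilon$ as $s\to0$. Hence $\tau_k<4$, and for every $\tau>\tau_k$ the function $F_\tau(s)/s$ fails to be nonincreasing.

Fix $\tau>\tau_k$. There are $0<s_-<s_+$ and $b>0$ such that $bF_\tau(s_-)<s_-$ and $bF_\tau(s_+)>s_+$. Set $w_0=b/\lambda^2$. For a channel $N$ as in section 4.5, put $s(N)=w_0x$. By (18),
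$$s(TN)=bF_\tau(s(N))+o(1)$$
as $\lambda\to0$, uniformly in $N$. The function $F_\tau$ is increasing. So for small $|\lambda|$, the map $T$ preserves each of the conditions $s(N)\le s_-$ and $s(N)\ge s_+$. The channel $P$ satisfies the second, because $s(P)=b>s_+$. The channel $\theta P$ with $\theta=s_-/b$ satisfies the first.

Let $a(y)$ be the probability of guessing the label correctly in the Gaussian experiment. It is strictly increasing in $y$. The convergence of posteriors proved in section 4.5 gives, as $\lambda\to0$,
$$\sup_{t\geq1}a_t(\theta)\le\mathbf E\,a(s_-W/w_0)+o(1),\qquad\mathrm{opt}\ge\mathbf E\,a(s_+W/w_0)-o(1).$$
The law of $W/w_0$ does not depend on $\lambda$, so part 2 follows. ∎

Finally, we verify the bound on $\tau_k$ stated in section 1.1. If $F_\tau(s)/s$ is nonincreasing, then $f(y)\le F_\tau(y)\le\alpha y/\varepsilon$ for all $y$. Fix $\delta>0$ and take $y=(2+\delta)\ln k/k$. Then $f(y)\to1$ as $k\to\infty$, because the maximum of $k$ standard Gaussians is $(1+o(1))\sqrt{2\ln k}$. Hence $\tau_k\le3+(2+o(1))\ln k/k$.
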